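# A functional coupling without logarithmic loss for the sequential empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each sample size $n$ we couple the sequential empirical process of uniform observations with the Kiefer-Müller process so that the error at any given Lipschitz function on the unit square is of order $n^{-1/2}$, with an exponential tail. This removes the factor $\log^7 n$ from a theorem of Jähnisch and Nussbaum; as there, the supremum over functions stands outside the probability. The same coupling gives the rate $n^{-\alpha/2}$ for Hölder exponents $0<\alpha\le 1$, and no coupling has a better rate. The error is controlled by a discretized Sobolev norm with half a derivative in each variable, which is the weakest possible among norms given by monotone weights on cosine coefficients. For uniform observations in $[0,1]^d$, the rate $n^{-1/2}$ holds at Sobolev smoothness $(d+1)/2$ and fails below it.

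Consider independent observations $x_1,\dots,x_n$ from the uniform law on $[0,1]$, and independent Brownian bridges $B_1,\dots,B_n$. For a function $f$ on the unit square with square integrable sections $f(i/n,\cdot)$, put

$$\widehat G_n(f):=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(i/n,x_i)-\int f(i/n,t)\,dt\Big),\qquad K_n(f):=\sum_{i=1}^n\int f(i/n,t)\,dB_i(t). \tag{0.1}$$

These are the sequential empirical process and the discretized Kiefer-Müller process. The covariances of $\widehat G_n$ and $n^{-1/2}K_n$ agree. By a *coupling* we mean a realization of the two families $(x_i)$ and $(B_i)$ on one probability space. It may depend on $n$, but not on $f$. Its error at $f$ is

$$D_n(f):=\widehat G_n(f)-n^{-1/2}K_n(f).$$

For indicators of rectangles $[0,s]\times[0,t]$, the construction of Komlós, Major and Tusnády [9] gives a maximal error of order $n^{-1/2}\log^2n$; see Castelle and Laurent-Bonvalot [1] for a full proof. We are concerned with smooth functions, and first with the Hölder classes

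$$\mathcal H(\alpha,L)=\big\{f:[0,1]^2\to\mathbb R:\ |f(z)-f(z')|\le L\|z-z'\|^\alpha,\ |f(z)|\le L\ \text{ for all }z,z'\big\},$$

where $\|\cdot\|$ is the Euclidean norm. Jähnisch and Nussbaum [7, Theorem 1] obtained, for $n\ge2$, a coupling with

$$\sup_{f\in\mathcal H(1,L)}P\big(|D_n(f)|\ge n^{-1/2}(\log n)^7x\big)\le C_1\exp(-C_2x),\qquad x\ge0, \tag{0.2}$$

the constants depending on $L$. We show that the logarithmic factor can be removed altogether.

**Theorem 1** *For every $n\ge1$ there is a coupling such that for all $0<\alpha\le1$, $L>0$ and $x\ge0$*

$$\sup_{f\in\mathcal H(\alpha,L)}P\big(|\widehat G_n(f)-n^{-1/2}K_n(f)|\ge L\,n^{-\alpha/2}x\big)\le C_1\exp(-C_2x),$$

*where $C_1$ and $C_2$ are positive absolute constants.*

Bounds with the supremum outside the probability are used to couple likelihood processes, and thereby to prove asymptotic equivalence of experiments (cf. [10], [6]). They go back to Koltchinskii [8] and Rio [12], who combined the dyadic Hungarian construction for the ordinary empirical process with Haar expansions. Grama and Nussbaum [4] treated partial sums indexed by Hölder-$1/2$ functions, again with a logarithmic factor.

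More recent results concern the ordinary multivariate empirical process. For bivariate samples and a finite set $\mathcal F$ of uniformly bounded, uniformly Lipschitz functions, Theorem 1 of Cattaneo and Yu [2] gives an error of order $n^{-1/2}(\sqrt{y\log n}+y)$, where $y=x+\log\#\mathcal F$, outside an event of probability $O(e^{-x})$. Huang, Lin, Wang and Pang [5] study the supremum over smoothness balls inside the probability. They also show that in dimension $d\ge3$ the error of the dyadic construction stays of order $n^{-1/d}$, however smooth the functions are. Our coupling is not of the dyadic type.

Theorem 1 is derived from a bound in terms of a much weaker smoothness measure. Let $\varphi_0=1$ and $\varphi_m(t)=\sqrt2\cos(\pi mt)$ for $m\ge1$. Let $\mu$ be the product of the uniform law on $\{1/n,\dots,1\}$ and Lebesgue measure on $[0,1]$. The functions

$$u_{ab}(s,t)=\varphi_a\big(s-\tfrac1{2n}\big)\varphi_b(t),\qquad 0\le a<n,\quad b\ge0,$$

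form an orthonormal basis of $L^2(\mu)$. Put $\hat f_{ab}=\int fu_{ab}\,d\mu$ and

$$R_n^2(f):=\sum_{a=0}^{n-1}\sum_{b\ge1}(a+1)\,b\,\hat f_{ab}^{\,2}. \tag{0.3}$$

This measures half a derivative in each variable. For a product $f(s,t)=h(s)g(t)$ it splits into two factors, each of smoothness order $1/2$. Below, $H^\beta$ is the $L^2$-Sobolev space on the unit cube, defined by restriction from the whole space. Sections of functions in $H^1$ are understood as traces.

**Theorem 2** *For every $n\ge1$ there is a coupling such that for all $f$ with $R_n(f)<\infty$ and all $x\ge0$*

$$P\big(n^{1/2}|D_n(f)|>600\,R_n(f)\,x\big)\le3e^{-x}. \tag{0.4}$$

*Moreover, $R_n(f)\le2\|\nabla f\|_{L^2}$ for every $f\in H^1([0,1]^2)$.*

For a finite set $\mathcal F$, a union bound gives a counterpart of [7, Theorem 2] which has no logarithmic factor in $n$:

$$P\Big(n^{1/2}\max_{f\in\mathcal F}|D_n(f)|>600\,x\max_{f\in\mathcal F}R_n(f)\Big)\le3\,\#\mathcal F\,e^{-x}.$$

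The next result shows that the rate in Theorem 1, the exponential form of its tail for $\alpha=1$, and the weights in (0.3) are all sharp.

**Theorem 3** *There is an absolute constant $c>0$ such that (i) and (ii) hold for every $n\ge1$ and every coupling.*

*(i) For all $0<\alpha\le1$ and $L>0$,*
$$\sup_{f\in\mathcal H(\alpha,L)}P\big(|D_n(f)|\ge cLn^{-\alpha/2}\big)\ge c.$$

*(ii) For $f(s,t)=t$ and $x=n/2$ we have $P(|D_n(f)|\ge n^{-1/2}x)\ge\exp(-x/c)$.*

*(iii) Let $\rho(a,b)>0$, $a\ge0$, $b\ge1$, be independent of $n$ and nondecreasing in each argument, and replace $(a+1)b$ by $\rho(a,b)$ in (0.3). Then couplings satisfying (0.4), with some fixed constant in place of $600$, exist for all $n$ if and only if $\inf_{a,b}\rho(a,b)/((a+1)b)>0$.*

The method works in any dimension. Let now the $x_i$ be uniform on $[0,1]^d$. In (0.1), let $h\mapsto\int h\,dB_i$ be independent centered Gaussian processes on $L^2([0,1]^d)$ with covariance $\int h_1h_2-\int h_1\int h_2$.

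**Theorem 4** *Let $d\ge1$. For every $n\ge1$ there is a coupling such that for all $f\in H^{(d+1)/2}([0,1]^{d+1})$ and $x\ge0$*

$$P\big(n^{1/2}|D_n(f)|>C_d\|f\|_{H^{(d+1)/2}}\,x\big)\le3e^{-x}.$$

*For functions $f\in H^{d/2}([0,1]^d)$ of $t$ alone, the same bound holds with the norm $\|f\|_{H^{d/2}}$. If $0<\beta<(d+1)/2$, then for every $n$ and every coupling there is a smooth $f$ on $[0,1]^{d+1}$ with $\|f\|_{H^\beta}\le1$ and*

$$P\big(|D_n(f)|\ge c\,n^{-\beta/(d+1)}\big)\ge c.$$

*Here $C_d$ depends only on $d$, and $c>0$ only on $d$ and $\beta$.*

For $d=2$, the second assertion removes the term $\sqrt{y\log n}$ from the bound of [2] in the case of the uniform law. The paper [2] also covers other laws, which we do not consider.

The proofs take up the rest of the note. We realize the observations as endpoints of Brownian paths. Up to a negligible term, $\widehat G_n(f)$ is then a stochastic integral, and we compare it with one having deterministic covariance. This follows the martingale embedding approach of Eldan, Mikulincer and Zhai [3], who compare the symmetric square roots of the two covariances and obtain Wasserstein bounds. To control each function separately, we use a triangular comparison instead (Lemmas 1 and 2), in which the error variance in the $k$-th coordinate is at most of order $k/n$. The ordering of the coordinates changes with the Brownian time, and this produces the weights in (0.3).

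**Lemma 1** *Let $A:\mathbb R^N\to\mathbb R^{N'}$ be linear, and let $H$ be an $N\times N$ matrix with $H+H^\top=A^\top A-I$. Then there is a linear isometry $U:\mathbb R^N\to\mathbb R^{N'}\times\mathbb R^N$, depending continuously on $(A,H)$, such that*

$$\|(Ag,0)-Ug\|\le2\|Hg\|\qquad\text{for all }g\in\mathbb R^N.$$

*Proof.* Put $F=I+H$. Since $g\cdot Fg=(\|g\|^2+\|Ag\|^2)/2$, the matrix $F$ is invertible. Also $F^\top F=A^\top A+H^\top H$, so that $Ug:=(AF^{-1}g,HF^{-1}g)$ defines an isometry. From $U(g+Hg)=(Ag,Hg)$ we get $(Ag,0)-Ug=UHg-(0,Hg)$. $\square$

We shall use Bernstein's inequality in Hilbert space (Pinelis [11], Theorem 3.4) in the following form. If $X_i$ are independent centered random vectors with $\|X_i\|\le\ell$ and $\sum_iE\|X_i\|^2\le\sigma^2$, then

$$P\Big(\Big\|\sum_iX_i\Big\|>\sigma\sqrt{2x}+\tfrac23\ell x\Big)\le2e^{-x},\qquad x>0. \tag{0.5}$$

**Lemma 2** *Let $y_1,\dots,y_n$ be independent random elements, and let $\nu$ be the average over $i$ of the laws of $(i,y_i)$. Let $\psi_1,\dots,\psi_N$ be orthonormal in $L^2(\nu;\mathbb R^d)$, with $\|\psi_k\|\le M$ pointwise. Define $A:\mathbb R^N\to\mathbb R^{nd}$ by*

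$$Ag=n^{-1/2}\Big(\sum_kg_k\psi_k(i,y_i)\Big)_{i\le n}.$$

*Then there is a linear isometry $U:\mathbb R^N\to\mathbb R^{nd}\times\mathbb R^N$, a measurable function of $(y_i)$, such that for every $g\ne0$*

$$E\exp\left(\frac{n\|(Ag,0)-Ug\|^2}{900M^4\sum_kk\,g_k^2}\right)\le2.$$

*Proof.* Note that $M\ge1$ and $E\,A^\top A=I$. Let $\theta_{kl}$ equal $1$, $1/2$ or $0$ according as $k<l$, $k=l$ or $k>l$. Put $H_{kl}=\theta_{kl}(A^\top A-I)_{kl}$, and take $U$ from Lemma 1. The seminorm $\xi(g)=\sqrt n\|(Ag,0)-Ug\|$ satisfies

$$\xi(g)\le2\sqrt n\|Hg\|,\qquad \xi(g)\le\sqrt n\|Ag\|+\sqrt n\|g\|. \tag{0.6}$$

Assume $\sum_kkg_k^2=1$, fix $x>0$, and put $m=\lfloor n/x\rfloor$. Write $g=g'+g''$, where $g'$ retains the coordinates $k\le m$. We apply the first bound in (0.6) to $g'$ and the second to $g''$.

Let $h_k=\sum_{k\le l\le m}\theta_{kl}g_l\psi_l$, and let $V_i\in\mathbb R^N$ have coordinates $(\psi_k\cdot h_k)(i,y_i)$. Then

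$$\sqrt nHg'=n^{-1/2}\sum_i(V_i-EV_i).$$

By the Cauchy-Schwarz inequality and by orthonormality, respectively,

$$\|V_i\|^2\le M^4\sum_{k\le m}\ \sum_{k\le l\le m}\frac1l= M^4m,\qquad \frac1n\sum_iE\|V_i\|^2\le M^2\sum_k\sum_{l\ge k}g_l^2=M^2.$$

Thus (0.5) applies with $\sigma=M$ and $\ell=2M^2/\sqrt x$. With probability at least $1-2e^{-x}$,

$$\xi(g')\le(2\sqrt2+8/3)M^2\sqrt x. \tag{0.7}$$

Next let $q=m+1>n/x$ and $v_j=\sum_{l\ge2^jq}g_l\psi_l$ for $j\ge0$. Then

$$\int\|v_j\|^2d\nu\le\frac{2^{-j}}q,\qquad \|v_0-v_j\|^2\le M^2\sum_{q\le l<2^jq}\frac1l\le M^2j.$$

Put $S=\|v_0\|^2/(4M^2)$. If $S>j\ge1$, then $\|v_j\|>M\sqrt j\ge1$. Hence $\nu(S>j)\le2^{-j}/q$. Using $e^{S/2}-1\le S$ for $S\le1$, we find

$$\int(e^{S/2}-1)\,d\nu\le\frac1q\Big(\frac14+\sum_{j\ge1}e^{(j+1)/2}2^{-j}\Big)\le\frac8q.$$

By independence, $E\exp\big(\frac12\sum_iS(i,y_i)\big)\le e^{8n/q}\le e^{8x}$. So with probability at least $1-e^{-x}$,

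$$n\|Ag''\|^2=4M^2\sum_iS(i,y_i)\le72M^2x.$$

As $n\|g''\|^2\le n/q\le x$, on this event $\xi(g'')\le(\sqrt{72}+1)M\sqrt x$.

Together with (0.7), this shows that $\Xi=\xi(g)^2/(15M^2)^2$ satisfies $P(\Xi>x)\le3e^{-x}$ for every $x>0$. Therefore $Ee^{\Xi/4}\le1+\frac34\int_0^\infty e^{-3x/4}dx=2$. $\square$

We construct the coupling for general $d$. For $b\in\mathbb N_0^d$ let $\varphi_b(t)=\prod_j\varphi_{b_j}(t_j)$, and define $\mu$, $u_{ab}$ and $\hat f_{ab}$ as before. Write $\varphi_{a,i}=\varphi_a((i-1/2)/n)$. The $n\times n$ matrix $(n^{-1/2}\varphi_{a,i})$ is the orthogonal matrix of the discrete cosine transform. Let $\mathcal I$ be the set of pairs $k=(a,b)$ with $0\le a<n$ and $b\ne0$, and put

$$w(b)=\|b\|\prod_{j=1}^d(1+b_j)^{1-1/d},\qquad R_n^2(f)=\sum_{(a,b)\in\mathcal I}(a+1)\,w(b)\,\hat f_{ab}^{\,2}.$$

For $d=1$ this is (0.3). The construction uses only the finiteness of

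$$\kappa:=\sup_{j\ge0}\ \sum_{2^j\le\|b\|<2^{j+1}}\frac1{w(b)}.$$

For $d=1$ we have $\kappa=1$. In general the $j$-th sum is at most $2^{-j}\big(\sum_{m=1}^{2^{j+1}}m^{1/d-1}\big)^d\le2d^d$.

**Proposition** *Let $\Gamma=300\cdot2^d\sqrt\kappa$. For every $n\ge1$ there is a coupling such that $D_n(f)=0$ a.s. if $R_n(f)=0$, and*

$$E\exp\left(\frac{\sqrt n\,|D_n(f)|}{\Gamma R_n(f)}\right)\le3\qquad\text{if }0<R_n(f)<\infty. \tag{0.8}$$

*Proof.* For $k=(a,b)$ write $\lambda_k=\lambda_b=\pi^2\|b\|^2$, so that $\Delta\varphi_b=-\lambda_b\varphi_b$. Fix an integer $T\ge1$, and let $\Lambda$ be the finite set of $k\in\mathcal I$ with $\|b\|\le T$. At the end $T$ will tend to infinity.

*Step 1: the observations.* Take the following objects, all independent:

- uniform points $Y_1(0),\dots,Y_n(0)$ of the torus $(\mathbb R/2\mathbb Z)^d$;
- standard normal variables $\zeta_k$, $k\in\mathcal I$;
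- a standard Brownian motion $W=(W_1,\dots,W_n,W')$ in $(\mathbb R^d)^n\times\mathbb R^\Lambda$.

We use the filtration of $W$, enlarged at time $0$ by the $Y_i(0)$ and $\zeta_k$. For every $r$, the points $Y_i(r)=Y_i(0)+W_i(r)$ are independent and uniform on the torus. Represent $Y_i(T)$ in $[-1,1)^d$, and let $x_i$ be its coordinatewise absolute value. The $x_i$ are independent and uniform on $[0,1]^d$, and $\varphi_b(x_i)=\varphi_b(Y_i(T))$.

Put $\psi_k(i,y)=\lambda_b^{-1/2}\varphi_{a,i}\nabla\varphi_b(y)$. By integration by parts on the torus, these functions satisfy the assumptions of Lemma 2 with $y_i=Y_i(r)$ and $M^2=2^{d+1}$. Itô's formula for $e^{-\lambda_b(T-r)/2}\varphi_b(Y_i(r))$ gives

$$\widehat G_n(u_k)=e^{-\lambda_kT/2}\zeta_k^0+\int_0^T\sqrt{\lambda_k}\,e^{-\lambda_k(T-r)/2}\,n^{-1/2}\sum_i\psi_k(i,Y_i(r))\cdot dW_i(r), \tag{0.9}$$

where $\zeta^0_k=n^{-1/2}\sum_i\varphi_{a,i}\varphi_b(Y_i(0))$.

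*Step 2: the ordering.* Let $\chi(u)=\min(u,1/u)$, and for $\tau>0$ put

$$p_\tau(b)=\chi\big(\sqrt{\lambda_b\tau}\big)/w(b).$$

For any $u_0>0$, the suprema of $\chi$ over the intervals $[2^ju_0,2^{j+1}u_0)$, $j\in\mathbb Z$, add up to at most $4$. Indeed, we may assume $1/2<u_0\le1$, and then the sum is $1+2u_0+1/u_0$. It follows that $\sum_{b\ne0}p_\tau(b)\le4\kappa$.

Order $\Lambda$ by increasing values of $(a+1)/p_\tau(b)$, breaking ties lexicographically, and let $\operatorname{rk}_\tau(k)$ be the position of $k$. For $y>0$, at most $\sum_byp_\tau(b)\le4\kappa y$ pairs satisfy $(a+1)/p_\tau(b)\le y$. Hence

$$\operatorname{rk}_\tau(k)\le4\kappa\,(a+1)\,w(b)\big((\lambda_k\tau)^{1/2}+(\lambda_k\tau)^{-1/2}\big).$$

Since $\int_0^\infty(u^{1/2}+u^{-1/2})e^{-u}du=\frac32\sqrt\pi$, we obtain

$$\int_0^\infty\operatorname{rk}_\tau(k)\,\lambda_ke^{-\lambda_k\tau}\,d\tau\le6\sqrt\pi\,\kappa\,(a+1)\,w(b). \tag{0.10}$$

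*Step 3: the Gaussian variables.* For $0\le r<T$, apply Lemma 2 to the points $Y_i(r)$ and the functions $\psi_k$, $k\in\Lambda$, numbered by $\operatorname{rk}_{T-r}$. This gives maps $A_r$ and $U_r$ on $\mathbb R^\Lambda$. The ordering is deterministic and takes finitely many values, each on a Borel set of times. So $U_r$ is a Borel function of $(r,Y_1(r),\dots,Y_n(r))$, and is progressively measurable.

As $U_r^\top U_r=I$, Lévy's theorem shows that $\eta=\int_0^\cdot U_r^\top dW(r)$ is a standard Brownian motion in $\mathbb R^\Lambda$ for our filtration. In particular it is independent of $(\zeta_k)$. Define

$$Z_k=e^{-\lambda_kT/2}\zeta_k+\int_0^T\sqrt{\lambda_k}\,e^{-\lambda_k(T-r)/2}\,d\eta_k(r),\qquad k\in\Lambda, \tag{0.11}$$

and $Z_k=\zeta_k$ for $k\notin\Lambda$. The variables $Z_k$, $k\in\mathcal I$, are independent standard normal.

*Step 4: the error.* Let $f=\sum_{k\in\Lambda}\hat f_ku_k\ne0$, and let $g(\tau)\in\mathbb R^\Lambda$ have coordinates $\sqrt{\lambda_k}e^{-\lambda_k\tau/2}\hat f_k$. By (0.9) and (0.11),

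$$\sqrt n\sum_k\hat f_k\big(\widehat G_n(u_k)-Z_k\big)=\varepsilon_T+J_T, \tag{0.12}$$

where

$$\varepsilon_T=\sqrt n\sum_k\hat f_ke^{-\lambda_kT/2}(\zeta^0_k-\zeta_k),\qquad J_T=\sqrt n\int_0^T\big((A_rg(T-r),0)-U_rg(T-r)\big)\cdot dW(r).$$

Put $v(\tau)=900M^4\sum_k\operatorname{rk}_\tau(k)g_k(\tau)^2$. By (0.10) and $\Gamma=150M^2\sqrt\kappa$,

$$V:=\int_0^Tv(\tau)\,d\tau\le5400\sqrt\pi\,\kappa M^4R_n^2(f)\le\tfrac12\Gamma^2R_n^2(f).$$

The quadratic variation of the stochastic integral $J_T$ is $Q=\int_0^T\xi_r^2\,dr$, where

$$\xi_r=\sqrt n\,\|(A_rg(T-r),0)-U_rg(T-r)\|.$$

Lemma 2 gives $E\exp(\xi_r^2/v(T-r))\le2$ for each $r$. By Jensen's inequality,

$$Ee^{Q/V}\le\int_0^TE\exp\Big(\frac{\xi_r^2}{v(T-r)}\Big)\frac{v(T-r)}V\,dr\le2.$$

For $\theta=\pm1/(\Gamma R_n(f))$ we have $2\theta^2\le1/V$. The Cauchy-Schwarz inequality and the exponential supermartingale bound then give

$$Ee^{\theta J_T}\le\big(Ee^{2\theta J_T-2\theta^2Q}\big)^{1/2}\big(Ee^{2\theta^2Q}\big)^{1/2}\le\sqrt2.$$

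Consequently

$$E\exp\big(|J_T|/(\Gamma R_n(f))\big)\le2\sqrt2<3. \tag{0.13}$$

*Step 5: the limit.* The joint laws of $((x_i),(Z_k))$ on the Polish space $([0,1]^d)^n\times\mathbb R^{\mathcal I}$ have the same two marginals for all $T$. They are therefore tight. Let $((x_i),(Z_k))$ now be distributed according to a subsequential limit as $T\to\infty$. The variables $Z'_{ib}=n^{-1/2}\sum_a\varphi_{a,i}Z_{ab}$ are independent standard normal, so

$$\int h\,dB_i:=\sum_{b\ne0}Z'_{ib}\int h\varphi_b$$

defines independent Brownian bridges. For $d=1$ this is the usual sine series. In this coupling

$$D_n(f)=\sum_{k\in\mathcal I}\hat f_k\big(\widehat G_n(u_k)-Z_k\big), \tag{0.14}$$

with convergence in $L^2(P)$.

Let $f$ be a fixed nonzero finite combination of the $u_k$, $k\in\mathcal I$. Then (0.12) holds for all large $T$, its left side is a continuous function of $((x_i),(Z_k))$, and $\varepsilon_T\to0$ in probability. Hence $J_T$ converges in law to $\sqrt nD_n(f)$ along the subsequence, and (0.13) yields (0.8) by Fatou's lemma.

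For general $f$, apply this to the partial sums in (0.14). Truncation does not increase $R_n$, so a second use of Fatou's lemma proves (0.8). The case $R_n(f)=0$ is immediate from (0.14). $\square$

It remains to compare $R_n$ with Sobolev norms.

**Lemma 3** *Let $v\in H^1([0,1])$ and $\hat v_a=n^{-1}\sum_i\varphi_{a,i}v(i/n)$. For every $\gamma\ge1$,*

$$\sum_{a<n}(a+1)\hat v_a^2\le4\big(\gamma\|v\|_2^2+\gamma^{-1}\|v'\|_2^2\big).$$

*Proof.* For $s\in[(i-1)/n,i/n]$ we have $v(i/n)^2\le v(s)^2+2\int_{(i-1)/n}^{i/n}|vv'|$. Integrating over $s$ and summing over $i$ gives

$$\sum_a\hat v_a^2\le\|v\|_2^2+2n^{-1}\|v\|_2\|v'\|_2.$$

The vectors $(\varphi_{a,i})_i$ are eigenvectors of the Laplacian of the path with $n$ vertices, with eigenvalues $4\sin^2(\pi a/(2n))\ge4a^2/n^2$. Hence

$$4\sum_aa^2\hat v_a^2\le n\sum_{i=1}^{n-1}\big(v((i+1)/n)-v(i/n)\big)^2\le\|v'\|_2^2.$$

For $a<n$ we have $a+1\le2\min(\gamma,n)+a^2/\gamma$. The sum in the lemma is thus at most

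$$2\gamma\|v\|_2^2+4\|v\|_2\|v'\|_2+(4\gamma)^{-1}\|v'\|_2^2,$$

and the middle term is at most $2\gamma\|v\|_2^2+2\gamma^{-1}\|v'\|_2^2$. $\square$

*Proof of Theorem 2.* For $d=1$ we have $\Gamma=600$, so (0.4) follows from the Proposition and Markov's inequality.

For $f\in H^1$, apply Lemma 3 with $\gamma=b$ to $v_b(s)=\int f(s,t)\varphi_b(t)\,dt$. This gives

$$R_n^2(f)\le4\sum_{b\ge1}\big(b^2\|v_b\|_2^2+\|v_b'\|_2^2\big).$$

Here $v_b'=\int\partial_sf\,\varphi_b\,dt$ and $\pi b\,v_b=-\int\partial_tf\,\sqrt2\sin(\pi bt)\,dt$. By Bessel's inequality, the right side is at most $4\|\nabla f\|_{L^2}^2$. $\square$

*Proof of Theorem 1.* We use the coupling of Theorem 2. Let $f\in\mathcal H(\alpha,L)$ and $\omega=Ln^{-\alpha/2}$. Then $|f(z)-f(z')|\le\omega(1+\sqrt n\|z-z'\|)$. Therefore

$$g(z)=\inf_{z'\in[0,1]^2}\big(f(z')+\omega\sqrt n\|z-z'\|\big)$$

has Lipschitz constant at most $\omega\sqrt n$, and $h=f-g$ takes values in $[0,\omega]$.

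Theorem 2 gives $P(|D_n(g)|>1200\,\omega x)\le3e^{-x}$. Each of $|\widehat G_n(h)|$ and $|n^{-1/2}K_n(h)|$ exceeds $\omega x$ with probability at most $2e^{-2x^2}$. For the first this is Hoeffding's inequality, and $n^{-1/2}K_n(h)$ is centered normal with variance at most $\omega^2/4$. Thus

$$P\big(|D_n(f)|>1202\,\omega x\big)\le3e^{-x}+4e^{-2x^2}\le8e^{-x},\qquad x\ge0.\qquad\square$$

The lower bounds come from the fact that an empirical measure is nonnegative, while its Gaussian approximation is not. This is the obstruction studied in [5], where the test function is chosen after observing the Gaussian process. We need a deterministic test function, and find one by averaging over Fejér kernels.

**Lemma 4** *Let $p,q\ge1$ be integers with $p\le n\le pq^d$. For every coupling there are $a<p$ and $b\in\{0,\dots,q\}^d\setminus\{0\}$ such that*

$$P\big(|D_n(u_{ab})|\ge c_0\big)\ge c_0,$$

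*where $c_0>0$ depends only on $d$.*

*Proof.* Below, $c_1,c_2,c_3$ are positive constants depending only on $d$. Let $\Lambda$ be the set of pairs in the statement, and $N=\#\Lambda=p((q+1)^d-1)\ge n$. For $z$ in the support of $\mu$ put

$$F_z=\sum_{a<p}\ \sum_{b\in\{0,\dots,q\}^d}\gamma_{ab}\,u_{ab}(z)\,u_{ab},\qquad \gamma_{ab}=\Big(1-\frac ap\Big)\prod_j\Big(1-\frac{b_j}{q+1}\Big).$$

For every $l\ge1$, the sum $\sum_{m<l}(1-m/l)\varphi_m(t)\varphi_m(t')$ is the mean of the values of a Fejér kernel at $\pi(t-t')$ and $\pi(t+t')$. Hence $F_z\ge0$. Also $\int F_z\,d\mu=1$, and therefore

$$\widehat G_n(F_z)\ge-\sqrt n\ge-\sqrt N.$$

Terms with $b=0$ contribute to neither process. So $n^{-1/2}K_n(F_z)$ is centered normal with variance

$$\sigma_z^2=\sum_{k\in\Lambda}\gamma_k^2u_k(z)^2\le2^{d+1}N.$$

Since $\sum_{a<p}(1-a/p)^2\ge p/3$ and $\sum_{m=0}^q(1-m/(q+1))^2\ge1+q/4$, we have

$$\int\sigma_z^2\,d\mu(z)=\sum_{k\in\Lambda}\gamma_k^2\ge\frac p3\big((1+q/4)^d-1\big)\ge\frac{N}{3\cdot4^d}.$$

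Thus $\sigma_z^2\ge c_1N$ on a set of $\mu$-measure at least $c_1$. For such $z$, the event $n^{-1/2}K_n(F_z)\le-2\sqrt N$ has probability at least $c_2$, and on it $D_n(F_z)\ge\sqrt N$. By orthonormality,

$$\sum_{k\in\Lambda}\gamma_k^2\,ED_n(u_k)^2=\int ED_n(F_z)^2\,d\mu(z)\ge c_1c_2N.$$

As $\gamma_k\le1$, some $k\in\Lambda$ has $ED_n(u_k)^2\ge c_1c_2$. Since $|u_k|\le2^{(d+1)/2}$, both processes have bounded fourth moments at $u_k$, so $ED_n(u_k)^4\le c_3$. The Paley-Zygmund inequality applied to $D_n(u_k)^2$ completes the proof. $\square$

*Proof of Theorem 3.* (i) Take $u=u_{ab}$ from Lemma 4 with $d=1$ and $p=q=\lceil\sqrt n\rceil$. Then $|u|\le2$ and $\|\nabla u\|\le18\sqrt n$, whence

$$|u(z)-u(z')|\le18\min\big(1,\sqrt n\|z-z'\|\big)\le18\,n^{\alpha/2}\|z-z'\|^\alpha.$$

So $f=Ln^{-\alpha/2}u/18$ belongs to $\mathcal H(\alpha,L)$, and (i) holds with any $c\le c_0/18$.

(ii) For $f(s,t)=t$ we have $|\widehat G_n(f)|\le\sqrt n/2$, while $n^{-1/2}K_n(f)$ is centered normal with variance $1/12$. Hence, with $Z$ standard normal and $C$ an absolute constant,

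$$P\big(|D_n(f)|\ge\sqrt n/2\big)\ge P\big(Z\ge\sqrt{12n}\big)\ge e^{-Cn}.$$

(iii) Sufficiency follows from Theorem 2. Conversely, suppose that (0.4) holds for all $n$ with the weights $\rho$ and a constant $C$. Given $(a,b)$, apply Lemma 4 with $p=a+1$, $q=b$ and $n=pq$. By monotonicity, the resulting basis function $u$ has weighted norm at most $\rho(a,b)^{1/2}$. On the other hand, $P(\sqrt n|D_n(u)|\ge c_0\sqrt n)\ge c_0$. Fix $x_0$ with $3e^{-x_0}<c_0$. Then (0.4) forces $c_0\sqrt n\le Cx_0\,\rho(a,b)^{1/2}$, that is,

$$\rho(a,b)\ge\Big(\frac{c_0}{Cx_0}\Big)^2(a+1)\,b.\qquad\square$$

*Proof of Theorem 4.* Consider the map $h\mapsto(\int_0^1h\varphi_m)_{m\ge0}$ from $H^\alpha(\mathbb R)$ to the space $\ell^2$ with weights $(1+m)^{2\alpha}$. It is bounded for $\alpha=0$ by Parseval's identity, and for $\alpha=1$ by the integration by parts used for Theorem 2. By interpolation it is bounded for $0\le\alpha\le1$. Tensor products of bounded Hilbert space operators are bounded, and on the Fourier side $\prod_j(1+\xi_j^2)^{\alpha_j}\le(1+\|\xi\|^2)^{\sum_j\alpha_j}$. Hence, for $0\le\alpha_j\le1$ and $\sigma=\sum_j\alpha_j$,

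$$\sum_{b\in\mathbb N_0^d}\prod_j(1+b_j)^{2\alpha_j}\Big(\int_{[0,1]^d}h\varphi_b\Big)^2\le C_d\|h\|_{H^\sigma(\mathbb R^d)}^2. \tag{0.15}$$

Here and below $C_d$ may change from line to line. Since $\|b\|\le\sum_j(1+b_j)$, the weight $w(b)$ is at most a sum of $d$ weights of the form in (0.15), each with $\sigma=d/2$. If $f$ depends on $t$ alone, then $\hat f_{ab}=0$ for $a\ge1$, and so $R_n(f)\le C_d\|f\|_{H^{d/2}}$. With the Proposition, this proves the second assertion.

For $d=1$ the first assertion follows from Theorem 2. Let $d\ge2$ and $\Pi_b=\prod_j(1+b_j)$. Lemma 3, applied to $v_b(s)=\int f(s,t)\varphi_b(t)\,dt$ with $\gamma=\Pi_b^{1/d}$, gives

$$R_n^2(f)\le4\sum_{b\ne0}\Big(\|b\|\,\Pi_b\,\|v_b\|_2^2+\|b\|\,\Pi_b^{1-2/d}\,\|v_b'\|_2^2\Big).$$

Each of the two weights is again at most a sum of $d$ weights of the form in (0.15), now with $\sigma=(d+1)/2$ and $\sigma=(d-1)/2$, respectively. For any extension $F\in H^{(d+1)/2}(\mathbb R^{d+1})$ of $f$, we conclude that

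$$R_n^2(f)\le C_d\int_{\mathbb R}\Big(\|F(s,\cdot)\|^2_{H^{(d+1)/2}}+\|\partial_sF(s,\cdot)\|^2_{H^{(d-1)/2}}\Big)ds\le C_d\|F\|^2_{H^{(d+1)/2}(\mathbb R^{d+1})}.$$

The Proposition now gives the first assertion.

Finally, take $u_{ab}$ from Lemma 4 with $p=q=\lceil n^{1/(d+1)}\rceil$. It is a sum of at most $2^{d+1}$ complex exponentials, with bounded coefficients and frequencies of size at most $C_dn^{1/(d+1)}$. Multiplying by a fixed smooth cutoff equal to $1$ on the cube shows that $\|u_{ab}\|_{H^\beta}\le C_{d,\beta}\,n^{\beta/(d+1)}$. The function $f=u_{ab}/\|u_{ab}\|_{H^\beta}$ therefore satisfies the last assertion. $\square$
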